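\documentclass{llncs}
\usepackage{amsmath,amssymb}
\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}
\def\Z{\mathbb Z}
\def\X{\mathcal X}
\def\Y{\mathcal Y}
\def\D{\mathcal D}
\def\K{\mathcal K}
\def\PP{\mathcal P}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}
\title{Things Bayes can do, and things no Borel method can}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Sequential probability forecasting of arbitrary data is studied, the goal being to compete with a given set $C$ of predictors. It is known that sublinear regret may be possible while every prior on $C$ gives linear regret. We determine both the best regret and the best Bayesian regret for every analytic (in particular, every Borel) set $C$. The first is the largest margin by which a member of $C$, chosen in hindsight, can beat the source generating the data. The second is the largest margin by which it can beat the projection of that source on the convex hull of $C$. Hence Bayes is optimal exactly when multiplying the predictors by a statistical test of $C$ cannot make them harder to compete with. We then ask what can replace Bayes. A transfinite iteration of normalized maximum likelihood is always optimal. In contrast, every Borel rule for turning a compact set into a predictor is no better than random guessing on some countable set, and no Borel criterion tells whether Bayes works.
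\end{abstract}

\section{Introduction}
Symbols $x_1,x_2,\dots$ from a finite alphabet arrive one at a time, and before each of them a forecaster announces a probability distribution for it. Nothing is assumed about the data. Instead, the forecaster has a set $C$ of predictors, called experts, and wants a cumulative log loss not much larger than that of any expert. The excess is the \emph{regret}. We do not ask for a bound that is uniform over $C$, since there is no nontrivial one even for the Markov chains of all orders.

If $C$ is countable, a Bayesian mixture solves the problem. Ryabko \cite{R16} constructed an uncountable $C$ for which sublinear regret is possible, but not with any prior on $C$. He asked \emph{which sets can be dealt with from within}, and \emph{what is to be done about the others}. He also suggested that any general principle of prediction would fail. These questions are raised again in \cite{R18}, where a general method of constructing optimal priors is singled out as the most important open direction. Here we answer them.

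Suppose that the data come from a source $\nu$. Almost surely a fixed expert does not beat $\nu$, but an expert chosen after seeing the data may do so: the set may \emph{overfit}. Theorem~\ref{th:main} shows that this is the only obstacle. A regret bound can be attained on all sequences, up to an additive constant, if and only if every source attains it on almost all of its own sequences. The same holds for Bayesian predictors, up to $2\log n$, once the source is replaced by its Kullback--Leibler projection on the convex hull of $C$. This gives exact formulas for the best asymptotic regret with and without the Bayesian restriction.

The proof yields a general method, which is optimal for every set but proceeds by transfinite recursion. Theorem~\ref{th:method} shows that this cannot be avoided. Every Borel rule that assigns a predictor to a compact set fails completely on some set for which bounded regret is possible. This happens even in the realizable case, and even if the rule may leave the convex hull of the set. Nor does any Borel condition on $C$ characterize the success of Bayes, which rules out the usual conditions on covering numbers or capacities. Finally, Theorem~\ref{th:loss} extends the overfitting criterion to bounded convex losses and to side information.

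\medskip
\noindent{\bf Prior work.}
In the realizable case, where the source belongs to $C$, some prior is always asymptotically optimal \cite{R10,R17,R18}. The non-realizable problem was formulated in \cite{R11}. For log loss, sufficient conditions and counterexamples are known; see the monograph \cite{R20}. When the horizon is fixed and the bound is uniform over $C$, the optimal predictor is the normalized maximum likelihood (NML) \cite{Sht}. Its regret has been bounded through entropies \cite{CL01,JPR} and compared with that of Bayesian mixtures \cite{CL01,TB}, and minimax duality is a standard tool there \cite{AABR}. Such results do not settle our problem, because the uniform regret may be maximal for a countable set.

If all experts are deterministic, the best regret is, up to normalization, the packing dimension of the set of their sequences \cite{AHLM}. In this special case Bayes is always optimal, and our formula becomes the variational principle for packing dimension \cite{JP,FH}. Our construction of a hard source follows the pattern of these works. Mattila and Mauldin \cite{MM} showed that packing dimension is not a Borel function of a compact set, and Theorem~\ref{th:method}(c) adapts this phenomenon. The closest predecessor of Theorem~\ref{th:method}(b) is Conidis' countable, effectively closed set of effective packing dimension one \cite{Con}, which defeats Solomonoff's predictor.

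That an ignorant forecaster can do what the truth does almost surely is a theme of the literature on testing forecasts \cite{Shm,VS}. Theorem~\ref{th:main}(a) is close in spirit to those results, and can probably also be reached through them. They concern unrestricted forecasters who play move by move, and do not apply to the choice of a prior on a given set. The pruning of trees used below is a classical device \cite{Kec}. Ordinals were used in learning theory in \cite{BHMHY}, and non-uniform online classification was characterized in \cite{Lu}. The relation between projections and tests is from \cite{Li,GHK}.

\section{Preliminaries}
Let $\X$ be a finite alphabet containing $0$ and $1$, let $\X^*$ be the set of words, and let $\N=\{0,1,\dots\}$. Logarithms are natural. Predictors and sources are probability measures on $\X^\infty$. They form a compact metrizable space $\PP$, which we view as a subset of $[0,1]^{\X^*}$. Throughout, $C\subset\PP$ is nonempty. A predictor is \emph{Bayesian} if it equals $\int\mu\,dW(\mu)$ for a prior $W$ concentrated on $C$.

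A subset of a Polish space $P$ is \emph{analytic} if it is the projection of a closed subset of $P\times\N^\infty$. Borel sets are analytic, and projections of analytic sets are analytic. Analytic sets are universally measurable, that is, measurable for the completion of every Borel probability measure \cite{Kec}.

For an expert $\mu$, a function $s:\X^*\to[0,1]$ and $x\in\X^\infty$, the regret is
$$r_n(\mu,s,x):=\log\frac{\mu(x_{1..n})}{s(x_{1..n})},$$
taken to be $-\infty$ when the numerator vanishes. Put
$$\bar R(C,\rho):=\sup_{\mu\in C}\sup_{x}\limsup_{n\to\infty}\frac1n r_n(\mu,\rho,x).$$
Let $V(C)$ be the infimum of $\bar R(C,\rho)$ over all predictors $\rho$, and $B(C)$ the infimum over the Bayesian ones.

A \emph{regret bound} is a sequence $b$ of Borel functions $b_n:\PP\times\X^\infty\to\mathbb R$, such as $0$, or $\sqrt n$, or $d(\mu)\log n$. We say that $s$ \emph{attains $b$ on $x$} if
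$$\limsup_{n\to\infty}\,\bigl(r_n(\mu,s,x)-b_n(\mu,x)\bigr)<\infty\quad\text{for every }\mu\in C.$$

Denote by $C_n$ the closed convex hull of the restrictions of the experts to $\X^n$. The restriction of a Bayesian predictor lies in $C_n$. The converse is nearly true.

\begin{lemma}\label{l:glue}
For any $q_n\in C_n$, $n\ge1$, there is a discrete prior on $C$ whose mixture $\phi$ satisfies $\phi(w)\ge q_n(w)/(4n^2)$ for all $n$ and $w\in\X^n$.
\end{lemma}
\begin{proof}
Since $\X^n$ is finite, some finite mixture of experts is at least $q_n/2$ on $\X^n$. Give it the weight $1/(n(n+1))$.\qed
\end{proof}

In \cite{R16} the regret is averaged over an arbitrary source before the limit is taken. This leads to the same $V$ and $B$. One inequality comes from Dirac sources. For the other, let $q_n$ be the average, over $w\in\X^n$, of an element of $C_n$ maximizing the probability of $w$. Lemma~\ref{l:glue} gives a Bayesian $\phi_0$ with regret at most $n\log|\X|+\log(4n^2)$. Replace $\rho$ by $(\rho+\phi_0)/2$ and apply Fatou's lemma. We also see that $V(C)\le B(C)\le\log|\X|$.

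A \emph{test} of $C$ is a function $E:\X^*\to[0,\infty)$ with $\sum_{w\in\X^n}\mu(w)E(w)\le1$ for all $n$ and all $\mu\in C$. Large values of $E$ are evidence against all the experts at once. Let $EC$ be the set of \emph{boosted} experts $w\mapsto E(w)\mu(w)$, $\mu\in C$. They need not be measures, but the definition of $V$ applies to them unchanged.

Given a source $\nu$, let $A_n$ be the set of $w\in\X^n$ that have positive probability under $\nu$ and under some expert. The \emph{projection} $\hat\nu$ is defined on each $\X^n$ as a maximizer of $\sum_{w\in A_n}\nu(w)\log q(w)$ over $q\in C_n$. It is positive on $A_n$. Differentiating along the segment from $\hat\nu$ to $q$ gives
\begin{equation}\label{eq:proj}
\sum_{w\in A_n}\nu(w)\frac{q(w)}{\hat\nu(w)}\le1\quad\text{for all }q\in C_n.
\end{equation}
Finally, the margin by which $C$ beats $s$ in hindsight, under the source $\nu$, is
$$M(\nu,s):=\esssup_{x\sim\nu}\ \sup_{\mu\in C}\ \limsup_{n\to\infty}\frac1n r_n(\mu,s,x).$$

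\section{Main results}
\subsection{When Bayes is optimal}

\begin{theorem}\label{th:main}
Let $C$ be analytic and let $b$ be a regret bound.
\begin{enumerate}
\item[(a)] Some predictor attains $b$ on every sequence if and only if every source $\nu$ attains $b$ on $\nu$-almost every sequence.
\item[(b)] If $\hat\nu$ attains $b$ $\nu$-almost surely for every $\nu$, then a Bayesian predictor with a discrete prior attains $b_n+2\log n$ on every sequence. If a Bayesian predictor attains $b$ on every sequence, then $\hat\nu$ attains $b_n+2\log n$ $\nu$-almost surely for every $\nu$.
\item[(c)] The infima defining $V(C)$ and $B(C)$ are attained, and
$$V(C)=\sup_\nu M(\nu,\nu),\qquad B(C)=\sup_\nu M(\nu,\hat\nu)=\sup_E V(EC),$$
where $\nu$ ranges over all sources and $E$ over all tests of $C$.
\end{enumerate}
In particular, some prior on $C$ is asymptotically optimal if and only if $V(EC)\le V(C)$ for every test $E$.
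\end{theorem}

\begin{remark}[Countable $C$]\label{r:count}
For one expert $\mu$, the ratio $\mu/\nu$ is a nonnegative $\nu$-supermartingale, so it is bounded outside a null set. For $b=0$, the condition in (a) says that the union of these null sets is null. This is automatic for countable $C$, where any prior with positive weights attains $b=0$.
\end{remark}

\begin{remark}[The example of \cite{R16}]\label{r:ex}
We use a version with a fair coin. Let $2\in\X$. For $\theta\in\{0,1\}^\infty$, let $\mu_\theta$ toss a fair coin while the past agrees with $\theta$, and output $2$ afterwards. For analytic $K\subset\{0,1\}^\infty$ put $C^K:=\{\mu_\theta:\theta\in K\}$, and let $\delta K$ be the set of Dirac measures at the points of $K$.

Mixing the fair coin with the measures that toss $k$ times and then output $2$s, $k\ge1$, shows that $V(C^K)=0$. Exactly two binary words of length $n$ have positive $\mu_\theta$-probability, each $2^{-n}$. So the function $E$ equal to $2^{|w|-1}$ on binary words and to $0$ elsewhere is a test. The boosted expert $E\mu_\theta$ gives $1/2$ to each prefix of $\theta$, whence $B(C^K)\ge V(\delta K)$. A Bayesian has to pay for learning $\theta$, although no expert predicts it.
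\end{remark}

Let us first describe the idea of the proof. The difficulty is to pass from one predictor for each of uncountably many sources to a single predictor. Arrange all possible histories of the data and of an expert's loss in a tree. Call a node easy if one predictor deals with all its continuations uniformly. There are only countably many nodes, so these predictors can be mixed at no asymptotic cost, and the easy nodes can be deleted. The deletion makes other nodes easy, and we repeat it transfinitely. If nothing survives, we have our predictor. Otherwise, the minimax theorem gives at each surviving node a random continuation that is bad for all predictors at once. Joining these continuations produces a source.

We carry this out in a form that will be reused. Let $\Y$ be a Polish space. A function $s:\Y^*\to[0,1]$ \emph{meets} a pair $(y,\ell)\in\Y^\infty\times\Z^\infty$ if $\liminf_n s(y_{1..n})e^{\ell_n}>0$. A measure on $\Y^\infty$ is \emph{finitely branching} if each of its marginals on $\Y^n$ has finite support.

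\begin{lemma}\label{l:alt}
Let $\D$ be a nonempty compact convex subset of $[0,1]^{\Y^*}$, with the product topology, and let $Z\subset\Y^\infty\times\Z^\infty$ be analytic. At least one of the following holds.
\begin{enumerate}
\item[(A)] There are $s_{w,k}\in\D$, for $w\in\Y^*$ and $k\in\N$, such that each $(y,\ell)\in Z$ is met by $s_{w,k}$ for some prefix $w$ of $y$ and some $k$.
\item[(B)] There is a random element $(y,\ell)$ of $Z$, with a finitely branching law of $y$, such that each $s\in\D$ meets it with probability $0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $Z$ as the projection of a closed set $F\subset(\Y\times\Z\times\N)^\infty$, and let $T$ be the tree of finite prefixes of elements of $F$. As $F$ is closed, it is exactly the set of infinite branches of $T$. For a node $u=(y_i,\ell_i,f_i)_{i\le n}$ with $n\ge1$, put
$$G_s(u):=s(y_{1..n})e^{\ell_n}.$$
This is a continuous linear function of $s$.

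Call a node $u$ of a tree $S$ \emph{easy in $S$} if there are $s\in\D$ and $c>0$ such that $G_s(u')\ge c$ for all proper extensions $u'\in S$ of $u$. Extensions of easy nodes are easy, so deleting the easy nodes leaves a tree. Let $T^0:=T$, let $T^{\alpha+1}$ be $T^\alpha$ without its easy nodes, and take intersections at limit ordinals. The sequence stabilizes at a tree $T^\infty$ with no easy nodes. For each deleted node $u$, fix an $s_u\in\D$ that shows it to be easy at the stage of its deletion.

Suppose that $T^\infty$ is empty. Given $(y,\ell)\in Z$, take a branch projecting to it, and let $\alpha$ be the first stage at which some node $u$ of this branch is deleted. The whole branch lies in $T^\alpha$, so $s_u$ meets $(y,\ell)$. Only countably many nodes have a given word $w$ as their first coordinate. Enumerating them gives (A).

Suppose that $T^\infty$ is nonempty. Fix $u\in T^\infty$ and $\epsilon>0$. Since $u$ is not easy, the open sets $\{s:G_s(u')<\epsilon\}$, where $u'\in T^\infty$ properly extends $u$, cover $\D$. Take a finite subcover, indexed by a set $U$. The image of $\D$ under $s\mapsto(G_s(u'))_{u'\in U}$ is a compact convex subset of $\mathbb R^U$, and each of its points has a coordinate below $\epsilon$. By the minimax theorem, there is a distribution $\pi_{u,\epsilon}$ on $U$ with
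$$\sum_{u'\in U}\pi_{u,\epsilon}(u')\,G_s(u')\le\epsilon\quad\text{for all }s\in\D.$$
Let $u_0$ be the root, and for $k\ge1$ draw $u_k$ from $\pi_{u_{k-1},2^{-k}}$. The node $u_k$ has length at least $k$ and takes finitely many values. The nodes $u_k$ determine a random branch, and hence a random element of $Z$. For each $s\in\D$ the sum $\sum_{k\ge1}G_s(u_k)$ has expectation at most $1$. So $G_s(u_k)\to0$ almost surely, which gives (B).\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:main}]
Take $\Y=\X$ and
\begin{equation}\label{eq:Z}
Z:=\bigl\{(x,\ell):\ \exists\mu\in C\ \ \forall n\ \ \mu(x_{1..n})\ge e^{b_n(\mu,x)-\ell_n}\bigr\}.
\end{equation}
This set is analytic. A function $s$ attains $b$ on $x$ if and only if it meets every pair $(x,\ell)\in Z$. The ``only if'' part is immediate. For the ``if'' part take $\ell_n=\lceil b_n(\mu,x)-\log\mu(x_{1..n})\rceil$, noting that an expert that vanishes on a prefix of $x$ imposes no condition.

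We claim that, for every nonempty compact convex $\D\subset[0,1]^{\X^*}$,
\begin{itemize}
\item[$(*)$] if for each $\nu$ some $s\in\D$ attains $b$ $\nu$-almost surely, then some $s\in\D$ attains $b$ on every sequence.
\end{itemize}
Indeed, (B) contradicts the hypothesis, with $\nu$ the law of $x$. So (A) holds. The functions $s_{w,k}$ are countably many. Any convex combination of all of them with positive weights belongs to $\D$ and meets every element of $Z$.

(a) Sufficiency is $(*)$ with $\D=\PP$. Conversely, for any $\rho$ the ratio $\rho(x_{1..n})/\nu(x_{1..n})$ is bounded $\nu$-almost surely. So if $\rho$ attains $b$ everywhere, then $\nu$ attains it almost surely.

(b) For the first statement apply $(*)$ with $\D=\prod_nC_n$, which contains every $\hat\nu$, and then Lemma~\ref{l:glue}. For the second, let $\phi$ be Bayesian. By \eqref{eq:proj} and Markov's inequality, the event that $x_{1..n}\in A_n$ and $\phi(x_{1..n})>n^2\hat\nu(x_{1..n})$ has $\nu$-probability at most $n^{-2}$. By the Borel--Cantelli lemma, almost surely for all large $n$ and all $\mu\in C$,
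$$r_n(\mu,\hat\nu,x)\le r_n(\mu,\phi,x)+2\log n.$$

(c) Apply (a) and (b) with $b_n=vn$. A function that attains $vn$ on $x$ has asymptotic average regret at most $v$ there. A function whose asymptotic average regret on $x$ is less than $v$ attains $vn$ there. This gives $V(C)=\sup_\nu M(\nu,\nu)$ and $B(C)=\sup_\nu M(\nu,\hat\nu)$. The infima are attained by mixing a minimizing sequence of predictors with positive weights.

Let $E$ be a test and $\phi$ a Bayesian predictor. Then $E\phi$ has total mass at most $1$ on each $\X^n$. Lemma~\ref{l:glue}, applied to $\PP$, gives a predictor $\rho\ge E\phi/(4n^2)$. Thus $r_n(E\mu,\rho,x)\le r_n(\mu,\phi,x)+\log(4n^2)$, and $V(EC)\le B(C)$.

Conversely, given $\nu$, let $E:=\nu/\hat\nu$ on the sets $A_n$ and $E:=0$ elsewhere. This is a test by \eqref{eq:proj}. For any predictor $\rho$ and $\nu$-almost every $x$ there is a constant $c$ with $\rho(x_{1..n})\le c\,\nu(x_{1..n})$ for all $n$. Then $r_n(E\mu,\rho,x)\ge r_n(\mu,\hat\nu,x)-\log c$ for all $\mu\in C$. Hence $V(EC)\ge M(\nu,\hat\nu)$.\qed
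\end{proof}

There is a broad family of experts for which Bayes works whenever anything does. Say that $\mu$ \emph{forgets} if $\inf_{a,w}\mu(a|w)>0$ and, for each $\epsilon>0$, there is $k$ such that $|\mu(a|w)-\mu(a|w')|\le\epsilon$ whenever $w,w'$ have the same length and the same last $k$ symbols. The dependence on time is arbitrary. Write $L_n(\mu,\rho)$ for the $\mu$-expectation of $r_n(\mu,\rho,x)$.

\begin{proposition}\label{p:forget}
Let $C$ be any set of experts that forget. If some $\rho$ has $L_n(\mu,\rho)=o(n)$ for every $\mu\in C$, and in particular if $V(C)=0$, then $B(C)=0$.
\end{proposition}
\begin{proof}
Fix $\delta,\epsilon>0$ and $k$. Consider the experts with $\mu(a|w)\ge\delta$ for all $a,w$ that satisfy the definition for this $\epsilon$ and $k$. Put
$$d_n(\mu,\mu'):=\frac1n\sum_{t<n}\ \max_{a\in\X,\,w\in\X^t}|\mu(a|w)-\mu'(a|w)|.$$
For two such experts $r_n(\mu,\mu',x)\le n\,d_n(\mu,\mu')/\delta$.

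At each time, the probability of $a$ given only the last $k$ symbols of $w$ is within $\epsilon$ of $\mu(a|w)$. Each value of these symbols has probability at least $\delta^k$. So there is $m=m(\delta,\epsilon,k)$ such that the conditional frequencies in $m$ independent sequences estimate $\mu$ with expected $d_n$-error at most $2\epsilon$. The error is then at most $4\epsilon$ with probability at least $1/2$.

Among these experts keep those with $L_n(\mu,\rho)\le\epsilon n/m$, and take a maximal subset with pairwise distances greater than $8\epsilon$. If it has $N\ge1$ elements, Fano's inequality gives $\frac12\log N\le\epsilon n+\log2$. Its uniform mixture has regret at most $2\epsilon n+2+8\epsilon n/\delta$ at time $n$ against every expert kept. Combine these mixtures by Lemma~\ref{l:glue}, and mix over $k$ and rational $\delta,\epsilon$. For a given $\mu$ we can fix $\delta$ and let $\epsilon\to0$.\qed
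\end{proof}

\subsection{General methods}
Let $\K$ be the space of nonempty compact subsets of $\PP$, with the Hausdorff metric. A \emph{method} is any map $\Phi:\K\to\PP$. It knows the whole set of experts, and its output is unrestricted. Any method built from the finite-horizon restrictions of $C$ by countably many sums, suprema, limits and Borel choices is Borel. This includes mixtures of NML predictors and priors placed on nets or on dense sequences.

\begin{theorem}\label{th:method}
\begin{enumerate}
\item[(a)] There is a universally measurable method with $\bar R(C,\Phi(C))=V(C)$ for all $C\in\K$. There is another whose output is a discrete mixture over $C$ with $\bar R(C,\Phi(C))=B(C)$.
\item[(b)] For every Borel method $\Phi$ there is a countable set $C\in\K$ of Dirac measures with
$$\bar R(C,\Phi(C))\ge\log|\X|,\quad\text{although}\quad V(C)=B(C)=0.$$
\item[(c)] Neither $\{C\in\K:V(C)=0\}$ nor $\{C\in\K:B(C)=0\}$ is Borel. If $|\X|\ge3$, no Borel subset of $\K$ contains $\{B=0\}$ and is disjoint from $\{V=0<B\}$.
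\end{enumerate}
\end{theorem}

\begin{remark}[The realizable case]
Against a Dirac expert, regret is incurred only on that expert's own sequence. So (b) is also a statement about the realizable case. An optimal prior always exists there \cite{R17}, but no Borel rule finds it.
\end{remark}

The method in (a) is the pruning of Lemma~\ref{l:alt}. If $\D$ allows any distribution on each $\X^n$, a step has a familiar form. For $w\in\X^n$, let $t(w)$ be the largest $e^{-\ell_n}$ among the surviving extensions of $u$ with data $w$. Then $u$ is easy exactly when the Shtarkov sums $\sum_{w\in\X^n}t(w)$ are bounded, and $s_u$ can be obtained by normalizing $t$. Thus NML is applied again and again to whatever is left.

The set in (b) is built around one sequence, in which runs of zeros alternate with much longer fillings. The fillings are chosen against the predictor that $\Phi$ is going to output. The lengths of the runs spell out a certificate that this has been done correctly. A false certificate is exposed after finitely many steps, and the sequence is then ended with zeros. This keeps the set closed and countable. A diagonal argument removes the circularity.

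\begin{proof}
(a) Let $D:=\PP$ for the first method and $D:=C$ for the second, and let $\D:=\prod_nD_n$. Fix a rational $v>0$ and take $b_n=vn$. Since $C$ is compact, the set \eqref{eq:Z} is closed, and we prune the tree $T$ of its prefixes, with no third coordinate. The possible nodes form a fixed countable set. Let $s_{v,u}$ be the function chosen when $u$ is deleted, or a default element of $\D$ if this never happens. Let $s$ be the combination of all the $s_{v,u}$ with fixed positive weights, and let $\Phi(C)$ be the mixture over $D$ that Lemma~\ref{l:glue} makes of $s$.

If $v>V(C)$, respectively $v>B(C)$, then some element of $\D$ attains $vn$ everywhere. So (B) fails and $T^\infty$ is empty. Therefore $s$ attains $vn$ everywhere for all these $v$, and $\Phi(C)$ is optimal.

It remains to check measurability. A node belongs to $T$ exactly when $C$ meets the closed set $\{\mu:\mu(x_{1..t})\ge e^{vt-\ell_t}\text{ for }t\le n\}$. So $T$ is a Borel function of $C$. Given $u$ and $m\ge1$, consider the triples $(C,S,s)$ in which $S$ is a tree, $s\in\D$, and $G_s\ge1/m$ on the proper extensions of $u$ in $S$. They form a compact set. Its projection on $(C,S)$ is therefore compact, and $s$ can be selected as a Borel function of $(C,S)$. We use this selection with the least possible $m$, and a Borel default. By induction, for each countable $\alpha$, the tree $T^\alpha$ and the choices made before stage $\alpha$ are Borel in $C$.

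Let $Q$ be a Borel probability measure on $\K$. For each node $u$, the function $\alpha\mapsto Q(u\in T^\alpha)$ is non-increasing on the countable ordinals, so it is eventually constant. Hence for some countable $\alpha$ we have $T^\alpha=T^{\alpha+1}$ $Q$-almost surely, for all $v$. Thus $s$ agrees $Q$-almost surely with a Borel function. Finally, Lemma~\ref{l:glue} can be applied in a Borel way: select a dense sequence in $D$ as a Borel function of $C$, and take the first rational convex combination that works.

(b) Define \emph{complete} words by induction. The empty word is complete and has no blocks. If $w$ is complete with $k-1$ blocks, $a\in\N$, and $u$ is any word of length $k\,|w0^a1|$, then $w0^a1u$ is complete with $k$ blocks. We call $a$ the $k$th \emph{gap} and $u$ the $k$th \emph{filling}. Reading from left to right recovers the blocks uniquely. A sequence is \emph{regular} if it has infinitely many complete prefixes.

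Let $\mathbb T$ be the set of nonempty complete words. For $S\subset\mathbb T$, say that a word or sequence \emph{obeys} $S$ if all its nonempty complete prefixes are in $S$. Let $K(S)$ be the closure of the set of sequences $w0^\infty$, where $w$ is complete and obeys $S$. The condition that $K(S)$ meets a given cylinder is open in $S$, so the map $S\mapsto K(S)$ is Borel.

Every regular sequence that obeys $S$ is in $K(S)$, and every element of $K(S)$ obeys $S$. Moreover, a non-regular $x\in K(S)$ equals $w0^\infty$, where $w$ is its longest complete prefix. Otherwise its first nonzero symbol after $w$ would be a $1$, as in the approximating sequences, and $x$ would have another block. Thus $K(S)$ consists of the regular sequences that obey $S$ and of countably many others.

Identify $\{0,1\}^\infty$ with the set of subsets of the countable set $\mathbb T\times\{0,1\}^*$. For $z\in\{0,1\}^\infty$ put
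$$S_z:=\{w\in\mathbb T:(w,z_{1..|w|})\in z\},\qquad\rho_z:=\Phi(\delta K(S_z)).$$
For $w\in\X^*$ let $g_z(w)$ be the first symbol $c$ that minimizes $\rho_z(wc)$. The map $z\mapsto g_z\in\X^{\X^*}$ is Borel, so its graph is Borel.

By the Lusin--Souslin theorem \cite[Section 13]{Kec}, a Borel subset of a Polish space $P$ is the \emph{injective} projection of a closed subset of $P\times\N^\infty$. Apply this to the graph, and fix a homeomorphism between $\X^{\X^*}\times\N^\infty$ and $\N^\infty$. We obtain a closed set $F\subset\{0,1\}^\infty\times\N^\infty$ and a continuous map $\gamma:\N^\infty\to\X^{\X^*}$ with the following property. For each $z$ there is exactly one $a^z$ with $(z,a^z)\in F$, and $\gamma(a^z)=g_z$.

Let $x^z$ be the regular sequence with gaps $a^z$ in which each symbol of each filling is $g_z$ of the word preceding it. Define $e\in\{0,1\}^\infty$ as the set
$$e:=\bigl\{(w,z_{1..|w|}):\ z\in\{0,1\}^\infty,\ w\in\mathbb T\text{ is a prefix of }x^z\bigr\}.$$
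Then $w\in\mathbb T$ lies in $S_e$ exactly when it is a prefix of $x^z$ for some $z$ that agrees with $e$ in the first $|w|$ places. In particular, $x^e$ obeys $S_e$.

No other regular sequence obeys $S_e$. Indeed, let $x$ be one, with gaps $a$. There are $z^k\to e$ such that $x^{z^k}$ and $x$ share their first $k$ blocks. Then $a^{z^k}\to a$. Since $F$ is closed, $a=a^e$. By continuity of $\gamma$ we get $g_{z^k}\to g_e$, so the fillings of $x$ follow $g_e$. Thus $x=x^e$.

Hence $C:=\delta K(S_e)$ is countable, and $V(C)=B(C)=0$ by Remark~\ref{r:count}. But $\Phi(C)=\rho_e$, and each filling symbol of $x^e$ divides the $\rho_e$-probability by at least $|\X|$. If the $k$th block ends at time $n$, then $\rho_e(x^e_{1..n})\le|\X|^{-nk/(k+1)}$. This proves (b).

(c) For a tree $\tau$ of finite sequences from $\N$, let $S$ be the set of words in $\mathbb T$ whose sequence of gaps is in $\tau$, and let $K_\tau:=K(S)$. This is a Borel function of $\tau$. If $\tau$ has no infinite branch, then $K_\tau$ is countable and $V(\delta K_\tau)=B(\delta K_\tau)=0$. If it has one, use this branch for the gaps and choose the fillings against any given predictor, as above. This shows $V(\delta K_\tau)=B(\delta K_\tau)=\log|\X|$. The set of trees with no infinite branch is not Borel \cite[Section 27]{Kec}, which proves the first statement.

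For the second, construct $K_\tau$ over the alphabet $\{0,1\}$ and use the sets $C^{K_\tau}$ of Remark~\ref{r:ex}. All of them have $V=0$. They have $B=0$ if $\tau$ has no infinite branch, and $B\ge\log2$ otherwise.\qed
\end{proof}

\subsection{Other losses and side information}
Now let the outcomes come from a Polish space $\Y$. An outcome may contain side information for the next round. Actions belong to a compact convex set $\mathcal A\subset\mathbb R^d$, and the loss $\lambda:\mathcal A\times\Y\to[0,1]$ is convex and continuous in the action. A \emph{strategy} is any map $\sigma:\Y^*\to\mathcal A$, and its cumulative loss is
$$\Lambda_n(\sigma,y):=\sum_{t\le n}\lambda(\sigma(y_{1..t-1}),y_t).$$
We do not require strategies to be measurable. The experts are strategies $\sigma_\theta$, indexed by a Polish space, such that $\Lambda_n(\sigma_\theta,y)$ is Borel in $(\theta,y)$. For a finitely branching source $\nu$, let $\sigma_\nu$ be a strategy that minimizes the $\nu$-conditional expected loss after each history of positive probability.

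\begin{theorem}\label{th:loss}
With $\nu$ ranging over the finitely branching sources,
\begin{multline*}
\inf_\sigma\ \sup_{\theta,y}\ \limsup_n\frac{\Lambda_n(\sigma,y)-\Lambda_n(\sigma_\theta,y)}n\\
=\sup_\nu\ \esssup_{y\sim\nu}\ \sup_\theta\ \limsup_n\frac{\Lambda_n(\sigma_\nu,y)-\Lambda_n(\sigma_\theta,y)}n .
\end{multline*}
\end{theorem}
\begin{proof}
For each $\sigma$, Azuma's inequality and the Borel--Cantelli lemma give
\begin{equation}\label{eq:az}
\Lambda_n(\sigma_\nu,y)\le\Lambda_n(\sigma,y)+o(n)\quad\nu\text{-almost surely}.
\end{equation}
So the left-hand side is at least the right-hand side.

For the converse, let $v$ exceed the right-hand side and let $\eta>0$. We use the standard bound for exponential weights \cite[Chapter 2]{CL06}: given countably many strategies $\sigma_j$ and weights $p_j$ that sum to $1$, there is a strategy $\sigma$ such that, for all $n$ and $y$,
\begin{equation}\label{eq:ew}
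e^{-\eta\Lambda_n(\sigma,y)+\eta^2n/8}\ge\sum_jp_je^{-\eta\Lambda_n(\sigma_j,y)}.
\end{equation}
Let $\D$ be the closed convex hull of the functions $y_{1..n}\mapsto e^{-\eta\Lambda_n(\sigma,y)}$, over all strategies $\sigma$. The space of strategies is compact in the product topology. So \eqref{eq:ew} passes to the limit: for each $s\in\D$ there is a strategy $\sigma^s$ with
$$\eta\Lambda_n(\sigma^s,y)\le-\log s(y_{1..n})+\eta^2n/8\quad\text{for all }n,y.$$

Apply Lemma~\ref{l:alt} to the set of $(y,\ell)$ such that, for some $\theta$, we have $\ell_n\ge\eta(\Lambda_n(\sigma_\theta,y)+vn)$ for all $n$. Suppose that (B) holds, and let $\nu$ be the law of $y$. Then almost surely $\limsup_n(\Lambda_n(\sigma_\nu,y)-\Lambda_n(\sigma_\theta,y)-vn)=\infty$ for some $\theta$, contrary to the choice of $v$. So (A) holds.

For $m,k\in\N$, let $\sigma_{m,k}$ play arbitrarily for $m$ rounds and then follow $\sigma^s$, where $s=s_{y_{1..m},k}$. For each $\theta$ and $y$, one of these countably many strategies has regret at most $(v+\eta/8)n+O(1)$. Combining them by \eqref{eq:ew} gives one strategy with regret at most $(v+\eta/4)n+O(1)$. Since $\eta$ and $v$ were arbitrary, the theorem follows.\qed
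\end{proof}

In supervised learning the criteria become geometric. In each round an arbitrary instance $u$ from a Polish space $U$ is shown, and its binary label is to be predicted under log loss. The experts form a set $H$ of functions $h_\theta:U\to[\delta,1-\delta]$, with $\delta>0$, jointly Borel in $(\theta,u)$. They give the probability of the label $1$. A learner \emph{succeeds} if its regret against each expert on each sequence is at most $o(n)$.

\begin{corollary}\label{c:sup}
Some learner succeeds if and only if $H$ is separable in the supremum norm over each countable subset of $U$. Some Bayesian learner, with a prior on $\theta$, succeeds if and only if $H$ is separable in the supremum norm over all of $U$.
\end{corollary}
\begin{proof}
Necessity is a locking-sequence argument, as in \cite{BB}. Let a learner succeed on the sequences with instances in $U'\subset U$, and let $p_w:U'\to[0,1]$ be its prediction after the history $w$. For each $h\in H$ and $\epsilon>0$ there is $w$ with $\sup_{U'}|p_w-h|\le\epsilon$. Otherwise we could always choose an instance where the two differ by more than $\epsilon$, and the label to which $h$ gives more probability than $p_w$ does. This would cost the learner at least $\log(1+\epsilon)$ in each round.

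So $H$ lies in the closure of $\{p_w\}$. If $U'$ is countable, then so is the set of histories. For a Bayesian learner with prior $W$ take $U'=U$. Then $p_w=\int h_\theta f_w(\theta)\,dW(\theta)$, where $f_w$ is the posterior density. The space $L^1(W)$ is separable, and $f\mapsto\int h_\theta f\,dW$ is $1$-Lipschitz into the supremum norm. So $\{p_w\}$ is separable in both cases.

For sufficiency, note that the loss is Lipschitz on $[\delta,1-\delta]$. If $H$ is separable over $U$, a prior with positive weights on a countable dense subset succeeds. Under the weaker condition, apply Theorem~\ref{th:loss} to the rescaled loss, an outcome being a label together with the next instance. A finitely branching source uses only countably many instances. Applying \eqref{eq:az} to a countable subset of $H$ that is dense over these instances shows that the right-hand side is at most $0$. So for each $j$ there is a learner with asymptotic average regret at most $1/j$. Their mixture succeeds.\qed
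\end{proof}

\section{Discussion}
The failure of Bayes is explained in \cite{R16} by the need to boost the likelihood of the experts, which a prior cannot do. Theorem~\ref{th:main} makes this explanation exact and shows that there is no other. A test of $C$ is also valid for every mixture over $C$. So a Bayesian who competes with the experts competes, in effect, with all their boosted versions, and pays the minimax regret of the hardest one.

Some regularity of $C$ is needed. There are sets of binary sequences that have Hausdorff dimension one and are null for every non-atomic measure \cite{Zin}. Against the Dirac measures on such a set, every source attains $b=0$ almost surely, while $V=\log2$. The optimal method of Theorem~\ref{th:method} is not an algorithm, and part (b) of that theorem shows that it cannot be made into one.

Several questions remain. For compact $C$, the statement $(*)$ applies to the set of Bayesian predictors itself and loses only a constant, but the criterion in terms of projections loses $2\log n$. Is there an equally explicit criterion without this loss? Which natural families of sets, beyond those of Proposition~\ref{p:forget} and Corollary~\ref{c:sup}, have a simple criterion? And does the overfitting criterion survive under partial feedback, where the learner cannot compute the losses of the strategies to be combined?

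\end{document}
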